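# Non-Elementary Witnesses for Strong Conservative Extensions in the Guarded Fragment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study extensions of a sentence of the guarded fragment GF by a sentence of its two-variable fragment GF², where a witness of non-conservativity may use helper predicates of any arity. We construct such extensions of length $O(n)$ that have a witness in GF, but for which every witness in GF, or in the guarded negation fragment GNF, has more variables than a tower of twos of height $2^n$. For the same class of extensions and witnesses, we prove that a tower of exponential height also bounds the length of a shortest witness, and that conservativity is nevertheless 2NExpTime-complete.

## 1 Introduction

When axioms are added to a theory, one often wants to know that they say nothing new about the old vocabulary. If an extension $\varphi_1\wedge\varphi_2$ of $\varphi_1$ fails this test, the failure is shown by a *witness*: a sentence that avoids the new predicates and is consistent with $\varphi_1$, but not with $\varphi_1\wedge\varphi_2$. Witnesses can be large. In the description logic $\mathcal{ALC}$ they may need triply exponential size [13], and nominals in the extension cost a further exponential [16]. All the lower bounds we know of for decidable conservativity problems in modal, description and guarded logics are towers of fixed height.

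Jung, Lutz, Martel, Schneider and Wolter [15] proved that conservativity is 2ExpTime-complete in the two-variable guarded fragment GF². They also proved it undecidable in every first-order fragment that contains GF³ or the two-variable fragment FO², and hence in the guarded fragment GF and the guarded negation fragment GNF. Their results cover *strong* conservativity as well, where a witness may use helper predicates that occur in neither sentence. This is the relevant notion if the theory is later to be combined with other theories or with data.

Helper predicates make no difference to witnesses in GF². In GF they do, even if $\varphi_1$ and $\varphi_2$ have only two variables: an example in [15] uses a ternary helper predicate to guard a triangle. That example leads to two questions about extensions by a GF²-sentence.

1. How large must the arity of the helper predicates, and the number of variables of a witness, be?
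2. Does the problem stay decidable, and in 2ExpTime, when there is no bound on the arity?

Our first main result is that the required number of variables is non-elementary. We give GF²-sentences $\varphi_2$ of length $O(n)$, with a single binary predicate and without equality, that extend a tautology and have a witness in GF. Every witness in GNF has more variables than a tower of twos of height $2^n$, whatever its length and its helper predicates. In particular, a witness in GF needs a helper predicate of that arity.

Our second main result is that this is the worst case, up to the constant in the exponent of the height. If $\varphi_1$ is in GF, $\varphi_2$ is in GF², and there is a witness in GNF, then there is one in GF whose length is bounded by a tower of height $2^{O(|\varphi_2|)}$ over the input length. Moreover, the absence of a witness can be decided without searching for one: the problem is 2NExpTime-complete.

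These results mark limits for both main theorems of [15]. The undecidability proof for GF and GNF has $\varphi_1$ in GF² and $\varphi_2$ in GF³. For strong conservativity in GF and for conservativity in GNF, the third variable of $\varphi_2$ cannot be removed, even if $\varphi_1$ may be any GF-sentence. The 2ExpTime upper bound for GF²-sentences does not extend to these witness languages unless 2ExpTime = 2NExpTime.

The lower bound uses the generalized Specker graphs of Erdős and Hajnal [10]. Avart, Kay, Reiher and Rödl [2] determined the order of growth of their chromatic numbers for each fixed order type. Our colouring follows the same kind of dyadic recursion, arranged so that the number of colours is polynomial in the length of the type. The upper bound draws on three earlier ideas: making colourings invariant by Ramsey's theorem [5, 17], random blow-ups of constraint instances [12], and Bojańczyk's analysis of finite models of two-way automata through bounded chains [6]. The hardness proof attaches long addresses to grid points, as Bourhis and Lutz [8] do for MMSNP containment.

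## 2 Preliminaries

We use first-order logic with equality and without constants, function symbols or nullary predicates. The length $|\varphi|$ is the number of symbol occurrences in $\varphi$, and $\mathsf{sig}(\varphi)$ is its set of predicates. Put $\exp_0(m)=m$, $\exp_{h+1}(m)=2^{\exp_h(m)}$ and $\mathsf{tow}(h)=\exp_h(1)$.

In GF [1], quantifiers have the form $\exists\bar y(\alpha\wedge\eta)$ or $\forall\bar y(\alpha\to\eta)$. The *guard* $\alpha$ is an atom or an equality that contains $\bar y$ and all free variables of $\eta$. GF$^k$ is the $k$-variable fragment, and GF² has only unary and binary predicates. We omit guards of the form $x=x$.

GNF [4] is built from atoms and equalities by $\wedge$, $\vee$, $\exists$ and guarded negation $\alpha\wedge\neg\eta$, where the guard $\alpha$ contains all free variables of $\eta$. GNF-sentences are closed under negation, and every GF-sentence is equivalent to a GNF-sentence with the same variables. Every satisfiable GNF-sentence has a finite model [4], and GNF has Craig interpolation [3].

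The following notions are those of [15], phrased in terms of witnesses.

**Definition 1.** Let $F$ be GF or GNF, let $\varphi_1,\varphi_2$ be $F$-sentences, and let $\Sigma$ be a finite signature.

1. An *$F$-witness* is an $F$-sentence $\psi$ with $\mathsf{sig}(\psi)\cap\mathsf{sig}(\varphi_2)\subseteq\Sigma$ such that $\varphi_1\wedge\psi$ is satisfiable and $\varphi_2\wedge\psi$ is not. Its predicates outside $\Sigma$ are *helper predicates*.
2. $\varphi_1$ *strongly $F(\Sigma)$-entails* $\varphi_2$ if there is no $F$-witness. It *$F(\Sigma)$-entails* $\varphi_2$ if there is none without helper predicates.
3. $\varphi_1\wedge\varphi_2$ is a *(strong) $F$-conservative extension* of $\varphi_1$ if $\varphi_1$ (strongly) $F(\mathsf{sig}(\varphi_1))$-entails $\varphi_1\wedge\varphi_2$.

In Point 3 it is equivalent to ask that $\varphi_1$ (strongly) $F(\mathsf{sig}(\varphi_1))$-entails $\varphi_2$, because $\varphi_1$ can be added to a witness. In GNF, helper predicates can be eliminated, as in any fragment with Craig interpolation [15, Section 2]: if $\psi$ is a witness, then so is the negation of an interpolant for $\varphi_2\models\neg\psi$.

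We need a standard invariance property of GNF, proved in Appendix A.

**Lemma 2.** Let $f:B\to A$ be a map between structures $\mathfrak B$ and $\mathfrak A$. Suppose that $B$ has a family of subsets, called bags, such that

1. $f$ is an embedding on each bag;
2. every element, and every tuple in a relation of $\mathfrak B$, lies in a bag;
3. for every subset $X$ of a bag with $|X|<k$ and every $a\in A$, some bag contains $X$ and a preimage of $a$.

Then $\mathfrak A$ and $\mathfrak B$ satisfy the same GNF-sentences with at most $k$ variables.

We use the lemma in two ways.

*Gluing.* Let $\mathfrak B$ be the union of a sequence of copies of $\mathfrak A$. Suppose that each copy shares at most one element with the union of the earlier ones, and that a shared element represents the same element of $\mathfrak A$ in all its copies. Taking the copies as bags shows that $\mathfrak A$ and $\mathfrak B$ satisfy the same GNF-sentences.

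*Unravelling.* Consider the tree of finite sequences of subsets of $A$ of size at most $k$. At each node put a copy of the substructure induced by the last set, and identify copies of the same element at adjacent nodes. The lemma shows that every satisfiable GNF-sentence with $k$ variables has a model with a tree decomposition whose bags have at most $k$ elements.

## 3 Large Witnesses

Fix $n\ge5$ and put $d=2^{n+2}$. Let $\Sigma=\{E\}$ with $E$ binary, and regard structures as directed graphs. A *state* is a pair $(a,i)$, where $a$ is an element and $1\le i\le d$. There is a *step* from $(a,i)$ to $(b,j)$ if
$$Eab\ \text{ and }\ j\ge i-1,\qquad\text{or}\qquad Eba\ \text{ and }\ j\ge i+2.$$
A *walk* is a sequence of states connected by steps.

Let $\varphi_1$ be the tautology $\forall xy(Exy\to Exy)$. The sentence $\varphi_2$ will say that there is a loop, an infinite walk, or a proper colouring with $d^3$ colours. The use of an infinite path as an alternative way to satisfy $\varphi_2$ comes from the undecidability proofs in [15].

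We use $n+2$ unary predicates to give each element a value $\mathsf{val}(x)\in\{1,\dots,d\}$. There is a quantifier-free formula $\mathsf{far}(x,y)$ of length $O(n)$ for $\mathsf{val}(y)\ge\mathsf{val}(x)+2$. It says that the second value is larger than the first and is not its successor. Both conditions have linear length; for the successor, the lowest bit flips, and each further bit flips exactly if the preceding one changes from 1 to 0. With further unary predicates $W$ and $C_1,\dots,C_{3n+6}$, put
$$
\begin{aligned}
\varphi_{\rm walk}&=\exists x\,Wx\wedge\forall x\big(Wx\to\exists y(Exy\wedge Wy\wedge\neg\mathsf{far}(y,x))\vee\exists y(Eyx\wedge Wy\wedge\mathsf{far}(x,y))\big),\\
\varphi_{\rm col}&=\forall xy\Big(Exy\to\bigvee_j\neg(C_jx\leftrightarrow C_jy)\Big),\\
\varphi_2&=\exists x\,Exx\ \vee\ \varphi_{\rm walk}\ \vee\ \varphi_{\rm col}.
\end{aligned}
$$

**Lemma 3.** There is a GF-witness.

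*Proof.* Let $S_M$ be the graph whose vertices are the strictly increasing $d$-tuples over $\{1,\dots,M\}$. It has an edge from $u$ to $v$ if
$$u_1<u_2<v_1<u_3<v_2<\dots<u_d<v_{d-1}<v_d.$$
By Ramsey's theorem we can fix $M$ so that every colouring of the vertices with $d^3$ colours has a homogeneous set of $2d$ numbers. Such a set contains a monochromatic edge, so $S_M$ is not $d^3$-colourable.

The graph $S_M$ has no loop. A step from $(u,i)$ to $(v,j)$ implies $u_i<v_j$, so there is no walk with $M$ steps. The following GF²-formulas say that a walk with $m$ steps starts in $(x,i)$:
$$w_i^0(x)=(x=x),\qquad w_i^{m+1}(x)=\bigvee_{j\ge i-1}\exists y(Exy\wedge w^m_j(y))\vee\bigvee_{j\ge i+2}\exists y(Eyx\wedge w_j^m(y)).$$
Take a variable $z_u$ for each vertex $u$ and a helper predicate $Q$, and put
$$\psi=\neg\exists x\,Exx\ \wedge\ \bigwedge_i\neg\exists x\,w_i^M(x)\ \wedge\ \exists\bar z\Big(Q\bar z\wedge\bigwedge_{(u,v)\text{ edge of }S_M}Ez_uz_v\Big).$$
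This sentence holds in an expansion of $S_M$ and contradicts each disjunct of $\varphi_2$. ∎

To show that all witnesses are large, we have to colour small graphs that have no infinite walk. Let $G(e,N)$ be the graph whose vertices are the tuples $x\in\{0,\dots,N-1\}^e$ with $x_1\le\dots\le x_e$ and $x_i<x_{i+2}$ for $i\le e-2$. It has an edge from $x$ to $y$ if
$$x_{i+1}\le y_i\quad(1\le i\le e-1),\qquad y_i\le x_{i+2}\quad(1\le i\le e-2).\tag{1}$$
We write $\chi$ for the chromatic number. It matters that the loss in the next lemma is additive. We apply the lemma exponentially often, and a constant factor each time would need more colours than $\varphi_2$ can name.

**Lemma 4.** For $e\ge9$ and $N\ge1$, we have $\chi(G(e,2^N))\le e^2+\chi(G(e-3,N))$.

*Proof.* By an *interval* we mean a dyadic interval $[j2^\ell,(j+1)2^\ell)$ inside $[0,2^N)$, and $\ell$ is its *level*. Any two intervals are disjoint or nested. Let $\delta(u,v)$ be the least level of an interval containing $u$ and $v$. For $u\le v\le w$ we have $\delta(u,w)=\max(\delta(u,v),\delta(v,w))$.

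The *range* of an interval $I$ in a vertex $x$ is $\{i\mid x_i\in I\}$. We call $I$ *heavy* for $x$ if its range has at least three elements. A vertex $x$ is

- *inner* if some heavy interval has a range $[i,j]$ with $1<i$ and $j<e$;
- *balanced* if both halves of the smallest interval containing all entries are heavy;
- *left* if every heavy interval contains $x_1$;
- *right* if every heavy interval contains $x_e$.

These cases are exhaustive. If $x$ is not inner, left or right, then one heavy interval contains $x_e$ but not $x_1$, and another contains $x_1$ but not $x_e$. They lie in the two halves, so $x$ is balanced. We colour each vertex according to the first case that applies.

*Inner vertices* get such a pair $(i,j)$ as their colour. Suppose there is an edge from $x$ to $y$ and both get $(i,j)$, by intervals $I$ and $J$ respectively. By (1), $y_i\in[x_{i+1},x_{i+2}]\subseteq I$, so $I$ meets $J$. From $y_j\ge x_{j+1}$ we get $y_j\in J\setminus I$. From $x_i\le y_{i-1}$ we get $x_i\in I\setminus J$. This is impossible.

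*Balanced vertices* get the colour $(m,m)$, where $[1,m]$ is the range of the lower half. Thus $3\le m\le e-3$. Suppose there is an edge from $x$ to $y$ and both get $(m,m)$. Let $I$ be the upper half for $x$ and $J$ the lower half for $y$. Both $y_m$ and $y_{m+1}$ lie in $[x_{m+1},x_{m+3}]\subseteq I$, and only the first lies in $J$. Also $x_m\in[y_{m-2},y_{m-1}]\subseteq J$ and $x_m\notin I$. This is again impossible. So far we have used at most $e^2$ colours.

*Left vertices.* Put $\ell_i=\delta(x_1,x_i)$. This sequence is weakly increasing, and we claim that $\ell_i<\ell_{i+2}$. They are not both zero, since $x_i<x_{i+2}$. If both were equal to $\ell>0$, the upper half of the level-$\ell$ interval around $x_1$ would be heavy and would miss $x_1$. Hence
$$x\mapsto(\ell_4-1,\dots,\ell_e-1)$$
maps left vertices to vertices of $G(e-3,N)$.

This map preserves edges. For an edge from $x$ to $y$ and $i\ge4$, we have
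$$\delta(x_1,y_1)\le\ell_3<\ell_5\le\delta(x_1,y_i),$$
and so $\delta(y_1,y_i)=\delta(x_1,y_i)$. It remains to apply the monotone function $\delta(x_1,\cdot)$ to (1). Thus $\chi(G(e-3,N))$ further colours suffice for the left vertices.

*Right vertices.* The reflection $x\mapsto(2^N-1-x_{e+1-i})_i$ reverses edges and exchanges left and right vertices. So the same number of colours suffices for the right vertices.

Finally, we can use the *same* colours for left and right vertices, because a left vertex $x$ is never adjacent to a right vertex $y$. An edge from $x$ to $y$ would put $y_1,y_2,y_3$ in $[x_1,x_5]$, and an edge from $y$ to $x$ would put $y_3,y_4,y_5$ there. The smallest interval containing $x_1$ and $x_5$ would then be heavy for $y$, and so contain $y_e$. In both cases $y_e\ge x_{e-2}\ge x_7$, which contradicts $\ell_5<\ell_7$. ∎

Call a finite directed graph an *obstacle* if it has no infinite walk and is not $d^3$-colourable. Put $h=\lfloor(d-6)/3\rfloor$. Since $n\ge5$, we have $h-4\ge2^n$.

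**Lemma 5.**

1. Every obstacle has more than $\mathsf{tow}(h)/d$ vertices.
2. Every tree decomposition of an obstacle has a bag with more than $\mathsf{tow}(2^n)$ vertices.

*Proof.* (1) The graph $G(d-3h,1)$ has no vertices. Applying Lemma 4 $h$ times gives $\chi(G(d,\mathsf{tow}(h)))\le hd^2\le d^3$.

Consider a graph with at most $\mathsf{tow}(h)/d$ vertices and no infinite walk. No walk repeats a state. So the largest number $\rho(a,i)$ of steps of a walk ending in $(a,i)$ is less than $\mathsf{tow}(h)$. It is weakly increasing in $i$, since every step into $(a,i)$ can be redirected to $(a,i+1)$.

If $a$ has a neighbour $b$, then two steps lead from $(a,i)$ to $(a,i+2)$. They pass through $(b,i)$ if $Eab$, and through $(b,i+2)$ if $Eba$. Moreover, $Eab$ implies $\rho(a,i+1)<\rho(b,i)$ and $\rho(b,i)<\rho(a,i+2)$ whenever the indices are in range. Hence $a\mapsto(\rho(a,i))_i$ is a homomorphism from the non-isolated vertices to $G(d,\mathsf{tow}(h))$. So the graph is $d^3$-colourable.

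(2) Suppose some obstacle has a decomposition with bags of size at most $k$. Among all obstacles and all their rooted binary decompositions with this bag size, choose a pair with the fewest tree nodes. Fix a linear order on the states in which all steps go upwards, and enumerate each bag. For a node $v$, let $G_v$ be the subgraph induced by the bags at and below $v$. Relative to the enumeration, record at $v$

- the size of its bag and the edges inside it;
- the order on the states of its bag;
- the colourings of its bag that extend to proper $d^3$-colourings of $G_v$.

Suppose $v$ and a proper descendant $v'$ have the same record. Replace $G_v$ by a copy of $G_{v'}$, identifying the two bags. The new graph is not $d^3$-colourable. The linear orders on its two parts agree on the common states, so they have a common linear extension, and there is no infinite walk. This contradicts minimality.

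Hence the records along a branch are distinct. With $m=\max(k,d^3)$, the number of records is at most
$$(k+1)\cdot2^{k^2}\cdot(kd)!\cdot2^{d^{3k}}\le\exp_2(m^2+1).$$
The obstacle therefore has at most $m^2\exp_3(m^2+1)\le\exp_4(m)$ states. By Point 1, $m>\mathsf{tow}(h-4)\ge\mathsf{tow}(2^n)\ge d^3$. So $k=m>\mathsf{tow}(2^n)$. ∎

**Theorem 6.** For every $n\ge5$ there is an equality-free GF²-sentence $\varphi_2$ of length $O(n)$, whose only binary predicate is $E$, such that the following hold for $\varphi_1=\forall xy(Exy\to Exy)$ and $\Sigma=\{E\}$.

1. $\varphi_1\wedge\varphi_2$ is neither a strong GF-conservative extension nor a GNF-conservative extension of $\varphi_1$.
2. Every GNF-witness has more than $\mathsf{tow}(2^n)$ variables.
3. Every GF-witness has a helper predicate of arity greater than $\mathsf{tow}(2^n)$.

*Proof.* Point 1 is Lemma 3; for GNF, drop the guard $Q\bar z$.

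For Point 2, let $\psi$ be a witness with $k$ variables. By unravelling, it has a model $\mathfrak A$ with a tree decomposition whose bags have at most $k$ elements. No model of $\psi$ expands to a model of $\varphi_2$. So $\mathfrak A$ has no loop and is not $d^3$-colourable.

Suppose $\mathfrak A$ has an infinite walk $(a_0,i_0),(a_1,i_1),\dots$. Take copies $\mathfrak A_0,\mathfrak A_1,\dots$ and glue $\mathfrak A_{j+1}$ to $\mathfrak A_j$ at $a_{j+1}$. The result satisfies $\psi$. As $a_j\ne a_{j+1}$, the elements $a_j\in\mathfrak A_j$ are pairwise distinct. Putting them into $W$ with values $i_j$ satisfies $\varphi_{\rm walk}$, a contradiction.

By compactness, some finite subgraph of $\mathfrak A$ is not $d^3$-colourable. It is an obstacle, so $k>\mathsf{tow}(2^n)$ by Lemma 5.

Point 3 follows, since a GF-sentence whose predicates have arity at most $k$, with $k\ge2$, can be written with $k$ variables. ∎

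The theorem can also be read as a statement about data. Consider knowledge bases that consist of a GF²-sentence and a finite set of facts and that share only $E$ with $\varphi_2$. Adding $\varphi_2$ preserves the consistency of all those with at most $\mathsf{tow}(2^n)$ individuals, but it makes a larger one inconsistent.

## 4 Characterization

From now on, $\varphi_1$ is any GF-sentence and $\varphi_2$ is any GF²-sentence. We characterize the existence of a witness by finite certificates. A certificate assigns a time and a reason for ruling out each way of satisfying $\varphi_2$ at an element.

Intersecting $\Sigma$ with $\mathsf{sig}(\varphi_2)$ does not change the witnesses, so we assume $\Sigma\subseteq\mathsf{sig}(\varphi_2)$. We also assume that $\varphi_2$ is satisfiable. Otherwise either $\varphi_1$ is unsatisfiable or a tautology is a witness, and satisfiability in GF is in 2ExpTime [14].

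Write $\varphi_2$ with existential quantifiers only, each binding one variable. Its *closure* consists of its subformulas with at most one free variable, renamed to $x$, and of the atoms $Px$ and $Rxx$ over $\mathsf{sig}(\varphi_2)$. A *type* is the set of closure formulas that hold at an element of some model of $\varphi_2$. Let $T$ be the set of types and $q=|T|\le2^{O(|\varphi_2|)}$.

The *link* $\lambda(a,b)$ of two distinct elements is the set of atoms $Rxy$ and $Ryx$ with $R\in\Sigma$ that they satisfy. It may be empty. A triple $(t,\lambda,t')$ is *compatible* if some model of $\varphi_2$ has distinct elements of types $t,t'$ with link $\lambda$.

Let $\exists y\,\eta(x,y)$ belong to $t$, where $x$ need not occur in $\eta$. The type $t$ determines whether $\eta(x,x)$ holds. If it does not, then $t$ has a *demand*: the set $D$ of all $(\lambda,t')$ such that some model of $\varphi_2$ has distinct elements of types $t,t'$ that have link $\lambda$ and satisfy $\eta$. Types, compatibility and demands can be computed in exponential time, since satisfiability in GF² is in ExpTime [14].

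A *typing* of a structure is a map $c$ from its domain to $T$ such that $c(a)$ agrees with $a$ on the $\Sigma$-atoms in $x$, and $(c(a),\lambda(a,b),c(b))$ is compatible for all $a\ne b$. An element $b\ne a$ *meets* a demand $D$ of $c(a)$ if $(\lambda(a,b),c(b))\in D$. A typing need not meet any demands.

**Lemma 7.**

1. If $(t,\lambda,t')$ is compatible, then $t$ and $t'$ contain the same sentences. If they contain the same sentences, then $(t,\emptyset,t')$ is compatible.
2. The types in a model of $\varphi_2$ form a typing in which all demands are met.
3. Suppose a $\Sigma$-structure has a typing in which each demand of each element $a$ is met by a chosen element $b$, and no unordered pair $\{a,b\}$ is chosen twice. Then it expands to a model of $\varphi_2$.

For $\varphi_1$ we use the usual normal form [14], obtained by naming quantified subformulas and choosing truth values for those that are sentences. It yields at most exponentially many sentences $\xi$ of polynomial length over a signature $\Gamma\supseteq\Sigma$. Each is a conjunction of guarded sentences
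$$\forall\bar x(\alpha\to\eta)\qquad\text{and}\qquad\forall\bar x(\alpha\to\exists\bar y(\beta\wedge\eta))$$
with $\eta$ quantifier-free. We call these the *universal* and the *existential conjuncts*. A $\Sigma$-structure expands to a model of $\varphi_1$ if and only if it expands to a model of some $\xi$. We rename the predicates in $\Gamma\setminus\Sigma$ so that they are fresh. The following definitions refer to a fixed $\xi$.

A *label* is a triple $(e,g,r)$, where $e,g:T\to\mathbb Q$ and $r(t)$ is either a demand of $t$ or the symbol $\star$. We require
$$e(t)\le g(t),\qquad\text{and}\qquad g(t')<e(t)\ \text{ whenever $r(t)$ is a demand containing }(\emptyset,t').\tag{2}$$
Informally, $t$ is ruled out at the labelled element at time $e(t)$ for reason $r(t)$, and it has been ruled out everywhere by time $g(t)$.

A *patch* is a finite $\Gamma$-structure that satisfies the universal conjuncts and has a label $(e_a,g,r_a)$ at each element $a$, with $g$ the same throughout. Its *times* are the values of $g$ and of the $e_a$. A set of elements is *guarded* if it is a singleton or the set of entries of a tuple in a relation. A *cell* is a patch whose domain is guarded. The *cells of* a patch are those induced by its guarded sets. We identify cells that are isomorphic by a map preserving labels.

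Let $C$ be a cell of a patch $P$, and let $a\in C$. A typing $c$ of $P$ is an *escape from $C$ at $a$* if

- $e_b(c(b))\ge e_a(c(a))$ for all $b\in P$, and
- $r_a(c(a))$ is $\star$, or it is a demand that is met by an element of $C\setminus\{a\}$.

**Definition 8.** A patch $P$ *justifies* its cell $C$ if

- (J1) the existential conjuncts hold in $P$ for all tuples $\bar x$ from $C$;
- (J2) $P$ has no escape from $C$.

A *certificate* is a finite non-empty set $K$ of cells with the same $g$, together with a patch $P_C$ for each $C\in K$ that justifies $C$ and has all its cells in $K$. Its *size* is $\sum_{C\in K}|P_C|$.

**Theorem 9.** For $\varphi_1$ in GF and satisfiable $\varphi_2$ in GF², the following are equivalent:

1. there is a GF-witness;
2. there is a GNF-witness;
3. there is a certificate for some $\xi$.

A certificate yields a GF-witness whose length is at most exponential in the size of the certificate and the length of the input.

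Lemma 7 and Theorem 9 are proved in Appendix B.

## 5 Decidability and Complexity

Let $n=|\varphi_1|+|\varphi_2|$, and let $w\ge2$ bound the arities in $\Gamma$. A cell has at most $w$ elements and at most $p=(w+1)q$ times. By *doubly exponential* we mean $2^{2^{\mathrm{poly}(n)}}$.

The order automorphisms of $\mathbb Q$ act on patches by moving their times, and they preserve justification. A *kind* is an orbit of cells. A *transition* is an orbit of pairs $(C,C')$ of cells with the same $g$. It leads from the kind of $C$ to the kind of $C'$, and it determines how the times of $C$ compare with those of $C'$. There are at most doubly exponentially many kinds and transitions.

Let $L$ be a set of transitions from the kind of $C$. An *$L$-patch over $C$* is a patch extending $C$ such that, for each of its cells $C'$, the orbit of $(C,C')$ is in $L$. We call $L$ *sufficient* if some $L$-patch over $C$ justifies $C$. This does not depend on the choice of $C$ within its kind, and supersets of sufficient sets are sufficient.

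**Lemma 10.** If $L$ is sufficient, then $C$ is justified by an $L$-patch with at most $\exp_{O(q)}(n)$ elements. That $L$ is not sufficient can be verified in nondeterministic doubly exponential time.

This lemma accounts for the tower. Its proof applies Ramsey's theorem to $q$-element sets of times, while the algorithm inspects only their order types.

It remains to decide whether justifications can be chosen so that only finitely many times occur. Two players, Builder and Spoiler, play a game on kinds. Builder chooses a sufficient set of transitions from the current kind, and loses if there is none. Spoiler chooses a transition from this set, and play continues at its target.

An infinite play can be realized by cells $C_0,C_1,\dots$. It has a *drift* if, from some index on, one can choose times $u_i$ of $C_i$ that form a monotone sequence which is not eventually constant. This depends only on the transitions. Builder wins the infinite plays without a drift.

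A nondeterministic Büchi automaton with $O(p)$ states recognizes the plays with a drift. It guesses the direction and the rank of $u_i$ among the times of $C_i$. Hence a deterministic parity automaton with $2^{O(p\log p)}$ states recognizes them too [18]. Taking the product gives a parity game. Its *positions*, at which Builder moves, are pairs of a kind and an automaton state, and their number $Z$ is at most doubly exponential. In a parity game, one of the players wins from each position, and each player has a single positional strategy that wins from all his winning positions [9].

**Lemma 11.** If there is a certificate, then Builder wins from some kind. If Builder wins from some kind, then there is a certificate of size at most $\exp_{O(q)}(n)$.

Lemmas 10 and 11 are proved in Appendix C. Together with Theorem 9, they give the counterpart of Theorem 6.

**Theorem 12.** Let $\varphi_1$ be in GF and $\varphi_2$ in GF². If there is a GNF-witness, then there is a GF-witness, with helper predicates, of length at most $\exp_h(|\varphi_1|+|\varphi_2|)$, where $h=2^{O(|\varphi_2|)}$.

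The height depends only on $\varphi_2$. By Theorem 6, it cannot be lowered to $2^{o(|\varphi_2|)}$.

**Theorem 13.** For $\varphi_1$ in GF and $\varphi_2$ in GF², the following problems are 2NExpTime-complete: strong GF$(\Sigma)$-entailment, GNF$(\Sigma)$-entailment, strong GF-conservative extension, and GNF-conservative extension. Hardness holds already when $\varphi_1$ is in GF².

*Proof.* By Section 2, Theorem 9 and Lemma 11, we must verify that for each $\xi$, Spoiler wins from every kind. Call a position *initial* if its automaton state is initial. For each $\xi$ and each position $v$, guess a set $M(v)$ of transitions from its kind. These sets define a graph on the positions. Check that

1. for each $v$ reachable from an initial position, the complement of $M(v)$ is not sufficient;
2. every infinite path from an initial position is won by Spoiler.

The first check is provided by Lemma 10. The second takes time polynomial in the size of the graph.

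If both checks succeed, then every sufficient set at a reachable position $v$ meets $M(v)$. Spoiler wins by always choosing from $M(v)$.

Conversely, suppose Spoiler has a positional strategy that wins from all initial positions. Let $M(v)$ be the set of his answers to Builder's moves at $v$. Its complement is not sufficient, since his answer to it would lie both inside and outside $M(v)$. Every path in the graph follows his strategy, so the second check succeeds as well.

Hardness is proved in Appendix C by a reduction from tiling a torus of doubly exponential size. ∎

## 6 Conclusion

For extensions of GF-sentences by GF²-sentences, strong conservativity in GF is 2NExpTime-complete, while the number of variables and the length of a shortest witness can be a tower of exponential height. The conclusion of [15] ties decidability of conservativity closely to the tree model property. Here decidability persists although $\varphi_1$ is an arbitrary GF-sentence and the witnesses may require non-elementary treewidth. Only the added sentence is restricted to two variables. By [15], decidability is lost if that sentence may be in GF³, or if witnesses may be in FO².

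Our upper bounds use that the universal conjuncts of $\varphi_1$ can be checked cell by cell. They do not cover arbitrary GNF-sentences $\varphi_1$, and we leave that case open.

## References

1. H. Andréka, I. Németi, J. van Benthem. Modal languages and bounded fragments of predicate logic. *J. Philos. Logic* 27, 1998.
2. C. Avart, B. Kay, C. Reiher, V. Rödl. The chromatic number of finite type-graphs. *J. Combin. Theory Ser. B* 122, 2017. arXiv:1603.05134.
3. V. Bárány, M. Benedikt, B. ten Cate. Some model theory of guarded negation. *J. Symb. Logic* 83, 2018.
4. V. Bárány, B. ten Cate, L. Segoufin. Guarded negation. *J. ACM* 62, 2015.
5. M. Bodirsky, M. Pinsker, T. Tsankov. Decidability of definability. *J. Symb. Logic* 78, 2013.
6. M. Bojańczyk. Two-way alternating automata and finite models. *ICALP*, 2002.
7. E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
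8. P. Bourhis, C. Lutz. Containment in monadic disjunctive Datalog, MMSNP, and expressive description logics. *KR*, 2016.
9. E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.
10. P. Erdős, A. Hajnal. On chromatic number of graphs and set-systems. *Acta Math. Acad. Sci. Hungar.* 17, 1966.
11. P. Erdős, R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.* (3) 2, 1952.
12. T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28, 1998.
13. S. Ghilardi, C. Lutz, F. Wolter. Did I damage my ontology? A case for conservative extensions in description logics. *KR*, 2006.
14. E. Grädel. On the restraining power of guards. *J. Symb. Logic* 64, 1999.
15. J. C. Jung, C. Lutz, M. Martel, T. Schneider, F. Wolter. Conservative extensions in guarded and two-variable fragments. *ICALP*, 2017. arXiv:1705.10115.
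16. J. C. Jung, C. Lutz, H. Pulcini, F. Wolter. Separating data examples by description logic concepts with restricted signatures. *KR*, 2021. Full version: arXiv:2107.05285.
17. B. Klin, E. Kopczyński, J. Ochremiak, S. Toruńczyk. Locally finite constraint satisfaction problems. *LICS*, 2015.
18. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Log. Methods Comput. Sci.* 3, 2007.

## A Proofs for Section 2

**Proof of Lemma 2.** We show by simultaneous induction on GNF-formulas $\theta$ with at most $k$ variables:

- (a) $\mathfrak B\models\theta(\bar b)$ implies $\mathfrak A\models\theta(f\bar b)$;
- (b) the converse holds if $\bar b$ lies in a bag.

Atoms and equalities are covered by Conditions 1 and 2. Conjunction, disjunction and the existential case of (a) are immediate. For the existential case of (b), the formula $\exists y\,\eta$ has fewer than $k$ free variables. By Condition 3, some bag contains their values and a preimage of a value of $y$ that satisfies $\eta$ in $\mathfrak A$.

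Consider $\alpha\wedge\neg\eta$. If it holds in $\mathfrak B$, then the values of its variables lie in a bag, so (a) follows from (b) for $\eta$. Claim (b) follows from (b) for $\alpha$ and (a) for $\eta$. ∎

## B Proofs for Section 4

**Proof of Lemma 7.** Point 2 and the first claim of Point 1 hold by definition. For the second claim, take the disjoint union of models realizing $t$ and $t'$. They agree on the sentences in the closure, and all other quantified subformulas are guarded. By induction, the union preserves all types.

For Point 3, interpret the atoms on a single element as its type prescribes. For each pair $a\ne b$, copy the atoms between them from a pair in a model of $\varphi_2$ that realizes $(c(a),\lambda(a,b),c(b))$. If $\{a,b\}$ was chosen for a demand, copy them from a pair that satisfies the corresponding formula $\eta$.

We claim that each element $a$ now has type $c(a)$. The truth of a subformula at a pair depends only on the atoms between the two elements and on its subformulas with at most one free variable. By induction, an existential formula in $c(a)$ is satisfied by $a$ itself or by the chosen element. One outside $c(a)$ is satisfied neither by $a$ nor by any other element, because every pair was copied from a model of $\varphi_2$. Since $\varphi_2$ belongs to every type, the expansion satisfies it. ∎

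The *free amalgam* of structures over a common substructure is their union, taken disjointly outside that substructure and with no further atoms. Each of its guarded sets lies in one of the given structures and induces the same substructure there.

**Proof of Theorem 9.** The implication 1 ⇒ 2 is clear.

*2 ⇒ 3.* Let $\psi$ be a GNF-witness and $\mathfrak A$ a finite model of $\varphi_1\wedge\psi$ that interprets $\Sigma$. For $U\subseteq A\times T$, a *$U$-typing* is a typing of $\mathfrak A$ whose graph is contained in $U$. Start with $U_0=A\times T$. Obtain $U_{i+1}$ from $U_i$ by removing one pair $(a,t)$ for one of the following reasons, as long as this is possible.

- *Reason $\star$:* no $U_i$-typing maps $a$ to $t$.
- *Reason $D$,* for a demand $D$ of $t$: no type $t'$ with $(\emptyset,t')\in D$ occurs in $U_i$, and no $U_i$-typing that maps $a$ to $t$ has an element meeting $D$ for $a$.

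Suppose the process stops at a non-empty set $U$. Then there is a $U$-typing, and we start a structure $\mathfrak B$ with one copy of $\mathfrak A$ typed in this way. In a fair order, treat each demand $D$ of each element $u$ constructed so far. Let $u$ represent $a$ and have type $t$. Since $(a,t)$ cannot be removed, one of two cases applies.

- Some $U$-typing maps $a$ to $t$ and has an element meeting $D$ for $a$. Glue a new copy of $\mathfrak A$ with this typing to $u$.
- There are $(b,t')\in U$ and $(\emptyset,t')\in D$. Some $U$-typing maps $b$ to $t'$. Add a disjoint copy of $\mathfrak A$ with this typing.

By Lemma 7(1), all types used contain the same sentences, and together they form a typing of $\mathfrak B$. Each demand is met in its own new copy. By Lemma 7(3), the $\Sigma$-reduct of $\mathfrak B$ expands to a model of $\varphi_2$. By gluing, $\mathfrak B\models\psi$. Since $\psi$ and $\varphi_2$ share only predicates from $\Sigma$, their conjunction is satisfiable, a contradiction.

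So every pair is removed. Let $e_a(t)$ be the index $i$ such that $(a,t)$ is removed from $U_i$, let $r_a(t)$ be the reason, and put $g(t)=\max_a e_a(t)$. These are labels, since a type $t'$ that does not occur in $U_i$ has $g(t')<i$.

Expand the $\Sigma$-reduct of $\mathfrak A$ to a model of some $\xi$. With these labels it is a patch that satisfies (J1) for each of its cells. An escape $c$ at $a$ would be a $U_i$-typing for $i=e_a(c(a))$, and it would contradict the reason for removing $(a,c(a))$. So this patch justifies all its cells, and they form a certificate.

*3 ⇒ 1.* Take a fresh unary predicate for each label in $K$. For a patch $P$ with such labels, let $\Delta_P$ be its complete quantifier-free diagram over $\Gamma$ and the label predicates, including inequalities. With fresh predicates $Q_C$, let $\psi$ be the conjunction of
$$
\begin{aligned}
&\forall x\bigvee_{C\in K,\ |C|=1}\Delta_C(x),\\
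&\forall xy\Big(Rxy\to x=y\vee\bigvee_{C\in K,\ |C|=2}\big(\Delta_C(x,y)\vee\Delta_C(y,x)\big)\Big)&&\text{for binary }R\in\Sigma,\\
&\forall\bar x\big(\Delta_C(\bar x)\to\exists\bar z\,(Q_C\bar x\bar z\wedge\Delta_{P_C}(\bar x,\bar z))\big)&&\text{for }C\in K.
\end{aligned}
$$
Each $\Delta_C$ contains an atom that can serve as a guard. So $\psi$ can be written in GF, and it has the claimed length.

To satisfy $\psi$, start with a cell from $K$. Whenever a cell $C\in K$ is embedded in the current structure, freely amalgamate a new copy of $P_C$ over it. In the limit, every guarded set induces a cell from $K$. So the universal conjuncts hold, and the existential ones hold by (J1). Interpreting each $Q_C$ as the full relation gives a model of $\xi\wedge\psi$. Its $\Sigma$-reduct expands to a model of $\varphi_1$, and all helper predicates of $\psi$ are fresh. Hence $\varphi_1\wedge\psi$ is satisfiable.

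Now suppose $\mathfrak B\models\varphi_2\wedge\psi$, and let $c$ assign to each element its type. Each element has exactly one of finitely many labels. Choose $a$ with $e_a(c(a))$ minimal.

If $r_a(c(a))=\star$, let $C$ be the cell on $\{a\}$. Otherwise the demand $r_a(c(a))$ is met by some $b\ne a$. The link $\lambda(a,b)$ is non-empty, since otherwise (2) would give $e_b(c(b))\le g(c(b))<e_a(c(a))$. In this case let $C$ be the cell on $\{a,b\}$.

In both cases $C\in K$, and $C$ extends to a copy of $P_C$ in $\mathfrak B$. The restriction of $c$ to this copy is an escape from $C$ at $a$, contradicting (J2). ∎

## C Proofs for Section 5

We use Ramsey's theorem with the following bound [11]: there is an $M\le\exp_{O(q)}(k+q)$ such that every $k$-colouring of the $q$-element subsets of $\{1,\dots,M\}$ has a homogeneous set of size $3q$.

**Proof of Lemma 10.** Assume that $C$ itself is an $L$-patch, as otherwise $L$ is not sufficient. Let $\mathcal G$ be the group of order automorphisms of $\mathbb Q$ that fix the times of $C$. The $L$-patches over $C$ are closed under $\mathcal G$, under free amalgams over $C$, and under induced substructures containing $C$. Up to $\mathcal G$ and isomorphism, there are at most doubly exponentially many with at most $2w$ elements.

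Both (J1) and (J2) are preserved when a patch is extended, so we can treat them separately and amalgamate. Condition (J1) consists of at most exponentially many requirements, one for each conjunct and tuple. If an $L$-patch fulfils one of them, then so does an $L$-patch with at most $2w$ elements. Thus (J1) can be tested by enumeration, and it needs at most exponentially many elements.

For (J2), call an $L$-patch with exactly one element outside $C$ a *profile*, identifying profiles that are isomorphic over $C$. A link $\lambda$ is *available* for profiles $\pi,\pi'$, possibly equal, if there is an $L$-patch on $C\cup\{z,z'\}$ in which $z\ne z'$ have these profiles and link $\lambda$. The empty link is always available.

A *scheme* on a set $\Pi$ of profiles consists of an element $a\in C$ and a map $c:C\cup\Pi\to T$ such that

- $c$ is an escape from $C$ at $a$ in the patch $C$, and also in each $\pi\in\Pi$ when the additional element gets the type $c(\pi)$;
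- $(c(\pi),\lambda,c(\pi'))$ is compatible whenever $\lambda$ is available for $\pi,\pi'\in\Pi$.

An *invariant scheme* is a scheme on all profiles that is constant on $\mathcal G$-orbits. One can be guessed and checked in doubly exponential time. If one exists, then every $L$-patch has an escape, obtained by typing each element outside $C$ according to its profile. It therefore suffices to assume that there is no invariant scheme and to construct an $L$-patch of size $\exp_{O(q)}(n)$ without an escape.

*Step 1: a finite set of profiles without a scheme.* The times of $C$ divide the rest of $\mathbb Q$ into at most $p+1$ open intervals. In each of them choose $M$ points, indexed increasingly by $1,\dots,M$. Let $\Pi$ consist of the profiles whose times are chosen points or times of $C$.

A profile has at most $q$ *new* times, that is, times which are not times of $C$. For an orbit $O$ of profiles and $I=\{i_1<\dots<i_q\}\subseteq\{1,\dots,M\}$, let $O[I]$ be the member of $O$ whose $j$th new time is the point with index $i_j$ in the appropriate interval.

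Suppose $(a,c)$ is a scheme on $\Pi$. Colour $I$ by the function $O\mapsto c(O[I])$. There are at most triply exponentially many such functions. So for a suitable $M\le\exp_{O(q)}(n)$, chosen independently of $c$, there is a homogeneous set $H$ of size $3q$. Let $c^*$ agree with $c$ on $C$, and put $c^*(\pi)=c(O[I])$, where $O$ is the orbit of $\pi$ and $I\subseteq H$.

Any two profiles have at most $2q$ new times together. Some member of $\mathcal G$ moves these times, in order, to points whose indices are the first elements of $H$. The two images have the form $O[I]$ and $O'[I']$ with $I,I'\subseteq H$, since the last $q$ elements of $H$ can be used to pad the index sets. The conditions on a scheme are invariant under $\mathcal G$ and involve at most two profiles. Hence $(a,c^*)$ is an invariant scheme, a contradiction.

*Step 2: a patch without an escape.* Let $\Lambda$ be the set of links. Add to $C$, for each $\pi\in\Pi$, a block of $2qs$ elements with profile $\pi$. For each pair of added elements $z,z'$, independently choose an available link uniformly at random, and realize it by an $L$-patch on $C\cup\{z,z'\}$. These patches agree on their overlaps. Their union is an $L$-patch, because each of its guarded sets lies in one of them.

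Consider two disjoint $s$-element sets, each inside a block, and a link available for their profiles. The probability that this link does not occur between the two sets is at most $e^{-s^2/|\Lambda|}$. There are at most $|\Pi|^2\cdot4^{2qs}\cdot|\Lambda|$ such choices. For $s=5q|\Lambda|^2|\Pi|$, the product of these two numbers is less than 1. So we can fix an outcome in which every available link occurs between any two such sets.

Suppose this patch has an escape. Give each $\pi$ a type that the escape assigns to at least $2s$ elements of its block. For any $\pi,\pi'$, including $\pi=\pi'$, there are disjoint $s$-element subsets of their blocks that carry the selected types. Every available link occurs between these subsets, so it is compatible with the two types. We obtain a scheme on $\Pi$, contradicting Step 1. Finally, the patch has at most $\exp_{O(q)}(n)$ elements. ∎

**Proof of Lemma 11.** Given a certificate, Builder maintains a cell $C\in K$ of the current kind. He plays the transitions from $C$ to the cells of $P_C$, and continues with a cell that realizes Spoiler's choice. Only finitely many times occur, so there is no drift.

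Conversely, fix a positional strategy with which Builder wins from an initial position, and unfold it into a tree. Each node $v$ carries a position, a cell $C_v$ of the corresponding kind, and an $L$-patch $P_v$ that justifies $C_v$, where $L$ is the set prescribed by the strategy. The node has one child for each cell of $P_v$. By Lemma 10, we can choose the patches so that each has at most $b$ elements, $b$ cells and $b$ times, where $b\le\exp_{O(q)}(n)$.

*Claim 1.* Along a downward path, a monotone sequence that chooses a time of $C_v$ at each node $v$ takes at most $Zp$ values.

Otherwise there are two nodes with the same position at which the chosen times are different but have the same rank in their cells. Repeating the transitions between these nodes forever gives a play that follows the strategy and has a drift. This proves the claim.

Consider the pairs $(v,u)$ with $u$ a time of $P_v$. Identify $(v,u)$ with $(v',u)$ if $v'$ is a child of $v$ and $u$ is a time of $C_{v'}$. We call the resulting equivalence classes *events*. Each event has a rational value and occurs at a connected set of nodes. Write $x\prec y$ if the events $x,y$ occur at a common node and $x$ has the smaller value. A *chain* is a sequence $x_1\prec x_2\prec\dots\prec x_m$. By a *time of an edge* of the tree we mean a time of the cell at its lower end.

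*Claim 2.* Suppose a chain leads from an event $x$ occurring at $v$ to an event $y$ occurring at $v'$. Then one can choose a time of each edge on the simple path from $v$ to $v'$ so that these times increase weakly and lie between the values of $x$ and $y$.

Indeed, the chain gives a route through the tree from $v$ to $v'$, on which we move within the nodes of one event until we reach a node shared with the next event. Whenever an edge is crossed, the value of the current event is a time of that edge. For each edge of the simple path, take the value at its first crossing. This proves the claim.

*Claim 3.* Put $m=2Zp+2$. Every chain has fewer than $N=(2b)^{m^2}$ events.

Suppose a chain has $N$ events, and assign each of them to a node at which it occurs. At most $b$ are assigned to any node. Descend from the root, always choosing a child whose subtree has the most assigned events. If the current subtree has $k\ge2b$ events, the next has at least $(k-b)/b\ge k/(2b)$. The count eventually reaches zero, so it drops at no fewer than $m^2$ nodes of this branch. At each such node, select an event assigned to its subtree but not to the subtree of the chosen child.

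By the Erdős–Szekeres theorem, there are selected events $y_1,\dots,y_m$, in chain order, whose branch nodes $v_1,\dots,v_m$ run monotonically up or down the branch. The simple path between the nodes assigned to $y_j$ and $y_{j+1}$ contains the branch segment from $v_j$ to $v_{j+1}$. By Claim 2, the edges of this segment have weakly increasing times between the values of $y_j$ and $y_{j+1}$.

Together, the $m-1$ segments give a monotone sequence along the branch. The times on segment $j$ are strictly smaller than those on segment $j+2$. So the sequence takes at least $Zp+1$ values, contradicting Claim 1. This proves Claim 3.

Now replace the value of each event by the largest number of events in a chain ending in it. On the times of each $P_v$, this replacement is strictly increasing, so it preserves justification. It agrees on $C_{v'}$ and on the corresponding cell of the parent patch. The values of $g$ are times of every cell, so all new cells have the same $g$.

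Let $K$ be the set of new cells, and keep one new patch for each. This is a certificate whose times lie in $\{1,\dots,N\}$. Its size is at most $bZN^p\le\exp_{O(q)}(n)$. ∎

**Proof of hardness in Theorem 13.** The following problem is 2NExpTime-hard by the standard encoding of computations as torus tilings [7, Section 6.1], with the input word built into the tiles. Given a finite set of tiles, horizontal and vertical matching relations, a tile $t_0$ and a number $n$ in unary, decide whether the torus of side $m=2^{2^n}$ can be tiled with $t_0$ at $(0,0)$.

The sentence $\varphi_1$ uses binary predicates $H,V,N$, unary predicates $X,X',Y,Y',O$, and $n$ unary predicates that give each element an *index* in $\{0,\dots,2^n-1\}$. Let $\Sigma$ be this signature. The sentence says:

- $H$-edges and $V$-edges connect only elements of index 0.
- At index 0, the truth values of $X$ and $X'$ differ, and so do those of $Y$ and $Y'$.
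- Elements of $O$ are in neither $X$ nor $Y$.
- Every $x$ of index $i<2^n-1$ has an $N$-successor $y$ of index $i+1$ such that $Ox\to Oy$ holds, $X$ and $X'$ differ at $y$ exactly if $Xx\wedge\neg X'x$ holds, and likewise for $Y$ and $Y'$.

Call an $N$-path *ascending* if the index grows by one along each edge. Each element of index 0 starts an ascending path on which $X,Y$ spell, lowest bit first, a point $(u,v)$ of the torus, and $X',Y'$ spell $u+1$ and $v+1$ modulo $m$. For elements of $O$, the path can be chosen so that this point is $(0,0)$.

Let $(F,P,P')$ be one of
$$(H,X',X),\quad(H,Y,Y),\quad(V,X,X),\quad(V,Y',Y).$$
A *mismatch* for this triple consists of an $F$-edge $(a,b)$ and ascending paths from $a$ and $b$ to elements $a'$ and $b'$ of the same index, such that $Pa'$ and $P'b'$ have different truth values. Ascending paths have bounded length, so some GF²-sentence over $\Sigma$ says that there is no mismatch.

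With fresh predicates, the existence of a mismatch can be expressed in polynomial length. Use $n+1$ unary predicates, each required to be empty or full, to store an index $i$ and a truth value $\beta$. Require an $F$-edge from an element marked $J$ to an element marked $J'$. Each $J$-element must either have index $i$ and $P$-value $\beta$, or have an $N$-successor in $J$ whose index is larger by one. Require the same for $J'$, with $P'$ and the opposite truth value. A $\Sigma$-structure expands to a model of this sentence exactly if it has a mismatch for $(F,P,P')$.

Let $\varphi_2$ be the disjunction of these four sentences and a fifth. Using fresh unary predicates, the fifth says that each element carries exactly one tile, that tiles match along $H$ and $V$, and that elements of $O$ carry $t_0$. Both $\varphi_1$ and $\varphi_2$ are GF²-sentences computable in polynomial time.

Suppose the torus can be tiled, and consider a model of $\varphi_1$. If it has a mismatch, it expands to a model of $\varphi_2$. Otherwise, choose a path as above for each element of index 0. The points spelled by these paths give a homomorphism to the torus that sends the elements of $O$ of index 0 to $(0,0)$. Pull the tiling back along it, and give all other elements the tile $t_0$. So every model of $\varphi_1$ expands to a model of $\varphi_2$, and there is no witness.

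Suppose the torus cannot be tiled. Let $\psi$ say that there is no mismatch, and that there is a homomorphic image of the torus with its origin in $O$. With one helper predicate as a guard, $\psi$ is in GF. Without that predicate, it is a GNF-sentence over $\Sigma$. The torus with one correct ascending path at each point satisfies $\varphi_1\wedge\psi$, and $\psi$ contradicts all five disjuncts of $\varphi_2$. So $\psi$ is a witness. Since $\Sigma=\mathsf{sig}(\varphi_1)$, the reduction applies to all four problems. ∎
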